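\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde O}
\newcommand{\Var}{\operatorname{var}_2}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{Strongly Convex Linear Models with Arbitrary Smooth Convex Losses in Time $\tO(nd+d^2\bar\kappa_p)$ for Every $p>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a $\mu$-strongly convex sum $\sum_{i=1}^nf_i(a_i^\top x)$ over $\R^d$, where the $f_i$ are arbitrary convex losses with $1$-Lipschitz derivatives. Let $\bar\kappa_p$ be the power mean of order $p$ of the singular values of the data matrix, divided by $\sqrt\mu$. For every fixed $p>1/2$ we give a randomized algorithm that reduces the expected error by a factor $\epsilon$, from any starting point, in $\tO((nd+d^2\bar\kappa_p)\log(1/\epsilon))$ real arithmetic operations. It is given $\mu$ and $\bar\kappa_p$, or an upper bound that then replaces $\bar\kappa_p$. This running time was known for least squares. We need no lower bound on $f_i''$ and no continuity of $f_i''$. The algorithm refreshes each Hessian sample only polylogarithmically often on average per halving of the error, and for $p<1$ its typical step touches only a few coordinates. Any exponent $p<1/2$ would improve on the conjugate gradient bound for general dense systems. The hidden logarithmic factors are large.
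\end{abstract}

\section{Introduction}

Fitting a linear model to $n\ge d$ data points means minimizing
\begin{equation}\label{eq:F}
F(x)=\sum_{i=1}^nf_i(a_i^\top x),\qquad x\in\R^d .
\end{equation}
We scale the $a_i$ so that each $f_i'$ is $1$-Lipschitz. A ridge penalty counts as $d$ more terms. Let $F$ be $\mu$-strongly convex, and let the matrix $A$ with rows $a_i^\top$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. Following \cite{DS}, we measure conditioning by
\[
\bar\kappa_p=\Big(\frac1d\sum_{i=1}^d(\sigma_i/\sqrt\mu)^p\Big)^{1/p}.
\]
This increases with $p$, and the choice of $p$ matters: $\bar\kappa_1/\bar\kappa_{1/2}$ can be of order $d$.

Accelerated first-order methods \cite{SZ,Kat} solve \eqref{eq:F} in time $\tO(nd+d\sqrt{nd}\,\bar\kappa_2)$. For quadratic losses, sampling the Hessian does much better. We ask whether this gain survives when the Hessian changes with $x$.

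\subsection{ISSA and other earlier algorithms}

Our starting point is Mutn\'y's ISSA \cite{Mut}. Like LiSSA \cite{ABH}, it estimates an inverse Hessian from samples. It aims to avoid a warm start, and it carries its samples from one iteration to the next. Two difficulties are left open there. Samples are reused only if the Hessian is constant. Also, the variance is not analyzed when the gradient is sampled too.

For least squares, leverage score sampling gives time $\tO(nd+d^2\bar\kappa_2)$ \cite{ABH,AKK}. The extension in \cite{AKK} assumes $1/M\le f_i''\le M$ and loses powers of $M$. Broader classes of losses are left there as future work. Derezi\'nski and Sidford \cite{DS} improved the least squares bound to $\tO(nd+d^2\bar\kappa_p)$ for all $p>1/2$. Theirs is the closest result, and we use their solver as a subroutine.

Interior point methods depend only logarithmically on conditioning. Given barriers for the losses, they take about matrix multiplication time in $n$ \cite{LSZ}, or time $\tO(nd+d^6\sqrt n)$ \cite{LPT}. For linear programs they take time $\tO(nd+d^{2.5})$ \cite{BLL}.

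\subsection{Contributions}

Theorem \ref{thm:main} attains $\tO(nd+d^2\bar\kappa_p)$, for every fixed $p>1/2$, for all strongly convex problems \eqref{eq:F} with smooth convex losses. This includes ridge-regularized logistic, Huber and squared hinge losses. There are two obstacles.

First, curvature changes as the iterate moves. We use a momentum rule with dyadic lags, and prove that its path has small Bregman variation on all time scales at once (Theorem \ref{thm:var}). This bounds both the number of refreshed Hessian samples and the variance of the sampled gradients.

Second, the method takes about $d^{1/p}\bar\kappa_p$ steps, so a typical step may cost only $d^{2-1/p}$. For $p<1$ this is too little to read one data point or to write down the iterate. We therefore split the variable into channels that move at different rates. A second difference in time removes the slow channels from almost all computations.

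Several tools come from elsewhere. Lazy weights with dyadic tests, sketch trees, and sampling by leverage and step size come from interior point methods \cite{BLL,LPT}. Computing scores along a decreasing ridge parameter follows \cite{LMP,AKK}. The smoothing uses the log-Laplace transform as in \cite{BE}, and the channels are a multilevel splitting in the sense of \cite{BPX}. Nested variance reduction appears in \cite{ZXG}. Momentum with long memory is studied for quadratics in \cite{YV,Yar}, and our variation bound is in the spirit of \cite{ZF}. We keep the aims of ISSA but do not use its von Neumann series.

\section{Algorithm}

\begin{assumption}[Losses]\label{a1}
Each $f_i$ is convex with $1$-Lipschitz derivative. An oracle returns $f_i(s)$ and $f_i'(s)$ at unit cost.
\end{assumption}

\begin{assumption}[Conditioning]\label{a2}
$F$ is $\mu$-strongly convex and $p>1/2$ is fixed. We know $\mu$ and a number $\Lambda\ge\bar\kappa_p$.
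\end{assumption}

By monotonicity we may assume $p\le1$. We describe one \emph{phase}. It receives $x_0$ and $\varepsilon_0\ge F(x_0)-F^*$, and aims for error $\varepsilon_0/2$. Let $C_0,c_0,\ell_0$ be large constants, chosen in this order. Put $\ell=\ell_0+\log_2(n\Lambda)$ and $\theta=\ell^{-c_0}$. After translating, rescaling and doubling $\Lambda$, each $f_i'$ is $\frac14$-Lipschitz and
\[
x_0=0,\qquad \sum_i\sigma_i^p\le1,\qquad \mu=(d^{1/p}\Lambda)^{-2},\qquad \varepsilon_0=V:=C_0n\ell .
\]
The last normalization uses $f_i(s)\mapsto f_i(cs)/c^2$, which changes neither $A$ nor $\mu$. Put $\mu'=\theta^3\mu$. Let $K=2^J$ and $R$ be the least powers of two above $\theta^{-2}/\sqrt{\mu'}$ and $\theta^{-2}$, respectively. Then $J\le3\ell$.

We write $\lesssim$ and $\asymp$ for bounds up to absolute constants. We write $\lessapprox$ for a bound up to $\ell^C$, where $C$ is absolute and \emph{does not depend on $c_0$}. The notation $\tO$ hides any power of $\ell$, which may depend on $p$. ``With high probability'' means with failure probability $2^{-C\ell}$, for any constant $C$ we need.

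\begin{definition}[Channels]
Let $j_*$ be the least $j\ge0$ with $2^{jp}\ge d$. For $j<j_*$, let $\Omega_j$ be a subsampled randomized Hadamard transform (SRHT) with $d$ rows and $\tO(2^{jp})$ columns. Let $\Omega_{j_*}=I$, and let $\Omega_{-1}$ be empty. For $0\le j\le j_*$ put
\[
P_j=[\Omega_j,-\Omega_{j-1}],\qquad B_j=AP_j,\qquad M_j=4\theta^{-2}(I+4^j\tilde B_j^\top\tilde B_j).
\]
Here $\tilde B_j$ is an SRHT sketch of $B_j$ with $\tO(2^{jp})$ rows. A variable $z=(z^0,\dots,z^{j_*})$ has norm $\norm z^2=\sum_j(z^j)^\top M_jz^j$, and $z^j$ is its $j$-th \emph{channel}. We write $Pz=\sum_jP_jz^j$ and $B=AP$. The columns of $B$ in channels $j\le k$ form $B_{\le k}$.
\end{definition}

Let $g_i$ be the smoothing of $f_i(s)+\mu s^2/200$ given by Lemma \ref{l:smooth}. The phase minimizes
\[
\Phi(z)=\sum_ig_i((Bz)_i)+\tfrac{\mu'}2\norm z^2 .
\]
It visits points $y_t$ for $0\le t<K$, and we set $y_t=0$ for $t\le0$. Write $u_t=By_t$ and $\gamma_t=(g_i'(u_{t,i}))_i$. These vectors are kept implicitly.

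\begin{definition}[Nodes]
A \emph{node} is a pair $\nu=(k,t)$ such that $0<t<K$ and $T=2^k$ divides $t$. We call $k$ its level. Put $T'=T$ if $t/T$ is odd, and $T'=2T$ otherwise. Define
\[
D_\nu=\frac T{T'}(\gamma_t-\gamma_{t-T'}),\qquad \phi_\nu(s)=\Big(1-\frac{|s-(t+T-1)|}T\Big)_+ .
\]
The node is \emph{terminal} if $t=K-T$.
\end{definition}

Note that $\phi_\nu(s)=0$ at times $s<t$. For $0\le s<K$ we have
\begin{equation}\label{eq:hat}
\gamma_s=\gamma_0+\sum_\nu\phi_\nu(s)D_\nu .
\end{equation}
Indeed, let $\Gamma_k$ interpolate linearly the values $\gamma_t$, $2^k\mid t$, placed at the points $t+2^k-1$. Then $\Gamma_0(s)=\gamma_s$ and $\Gamma_J(s)=\gamma_0$, and $\Gamma_k-\Gamma_{k+1}$ equals $D_{(k,t)}$ at $t+2^k-1$.

\medskip\noindent\textbf{Algorithm 1 (one phase).}
Compute $B^\top\gamma_0$. Set $w_i=g_i''(0)$, $x_0^j=0$, and $v_b^j=0$ for $b<0$. \emph{Period} $b$ of channel $j$ is the time interval $[b2^j,(b+1)2^j)$. For $t=0,\dots,K-1$ do the following, where $b$ denotes the current period of channel $j$.
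\begin{enumerate}
\item Define $y_t^j=x_b^j+(t+1-b2^j)\bar v_b^j$, where $\bar v_b^j=\sum_{i\ge0}2^{-i-1}v^j_{b-2^i}$.
\item For each node $(k,t)$, list the rows with $\sqrt{w_i}\,|u_{t,i}-u_{t-2^k,i}|\ge\theta/(2J)$. Then \emph{reset} $w_i\leftarrow g_i''(u_{t,i})$ for all listed rows.
\item For each node $\nu=(k,t)$, compute an estimate $\hat D_\nu$ of $B^\top D_\nu$ by Algorithm 2.
\item For each channel whose period ends at $t$, set
\[
v_b^j=\bar v_b^j-\sum_{s\in\text{period}}\hat G_s^j,\qquad x_{b+1}^j=x_b^j+2^jv_b^j,
\]
where $\hat G_s^j=M_j^{-1}\big(B_j^\top\gamma_0+\sum_\nu\phi_\nu(s)\hat D_\nu^j+\mu'M_jy_s^j\big)$. The sum over the period is computed by one linear solve, to relative error $\theta/K$.
\end{enumerate}
Put $X_t^j=x_b^j+(t+1-b2^j)v_b^j$. Return $PX_t$ for a uniformly random $t$.

\medskip\noindent\textbf{Algorithm 2 (one node).}
If $\nu=(k,t)$ is terminal, return $B^\top D_\nu$ exactly. Otherwise:
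\begin{enumerate}
\item Let $U$ be the set of rows reset during $(t-RT,t]$. Let $j_\nu$ be the largest $j\le j_*$ such that this interval contains a multiple of $2^j$. Put
\[
\zeta=\frac T{T'}(y_t-y_{t-T'})-\frac1R(y_t-y_{t-RT}).
\]
Channels $j>j_\nu$ are affine in time on $[t-RT,t]$, so $\zeta^j=0$ for them.
\item Draw an integer $\hat\jmath\in[k,\max(k,j_*)]$ with $\Pr(\hat\jmath\ge j)=2^{k-j}$ on this range. Put $\chi_j=1_{j\le\hat\jmath}\max(1,2^{j-k})$ and $\hat k=\max(j_\nu,\hat\jmath)$.
\item Temporarily set $w_i=0$ on $U$. Let $b_i^\top$ be row $i$ of $B_{\le\hat k}$ times $\sqrt{w_i}$, and let $\beta_i=\sqrt{w_i}(B\zeta)_i$. Compute a score matrix $Z$ for level $\hat k$ by Lemma \ref{l:tree}(b).
\item Keep each row independently with probability
\[
\pi_i=\min\{1,\rho(\norm{Z^\top b_i}^2+\beta_i^2)\},\qquad\rho=C\ell/\theta^2 .
\]
\item Form $B_{\le\hat k}^\top(1_UD_\nu)+\sum_{i\text{ kept}}\beta_ib_i/\pi_i$. Its channel $j$, times $\chi_j$, is $\hat D_\nu^j$. Channels above $\hat k$ are zero. Restore the weights.
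\end{enumerate}

\section{Convergence Analysis}

\subsection{Assumptions}

Besides Assumptions \ref{a1} and \ref{a2}, we assume exact real arithmetic. Elementary functions, rounding, and uniform or Gaussian draws have unit cost. We use the scalar and matrix Bernstein inequalities, Gaussian norm concentration, and the following results.

\begin{fact}[\cite{CNW}]\label{f:srht}
Let $\norm Y\le1$ and $\norm Y_F^2\le m$, with $m\ge1$. An SRHT $\Omega$ with $\tO(m)$ columns satisfies $\norm{Y\Omega\Omega^\top Y^\top-YY^\top}\le1/2$ with high probability. It can be applied to a vector in nearly linear time.
\end{fact}

\begin{fact}[{\cite[Theorems 3 and 29]{DS}}]\label{f:ds}
Fix $p\in(1/2,1]$. Let $Y$ have at most $m$ rows and columns, and let $\sum_i\sigma_i(Y)^p\le m\lambda^{p/2}L^p$ with $L\ge1$. With high probability, a system in $Y^\top Y+\lambda I$ can be solved to relative error $2^{-O(\ell)}$ in the energy norm in time $\tO(m^2L)$.
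\end{fact}

This is their regression bound for $Y$, padded to size $m\times m$ and stacked on $\sqrt\lambda I$. The $p$-averaged condition number of that matrix is $O(L)$. Keeping the best of $O(\ell)$ runs gives the stated probability.

\begin{fact}[\cite{BE,BL}]\label{f:lc}
A log-concave law on $\R$ with variance $h$ has third central moment at most $2h^{3/2}$ in absolute value. If its potential is $2$-strongly convex, then $h\le1/2$.
\end{fact}

\subsection{Basic Properties}

All proofs are in the Appendix.

\begin{lemma}[Smoothing]\label{l:smooth}
Let $f:\R\to\R$ be $m$-strongly convex with $\frac12$-Lipschitz derivative. There are a $C^1$ piecewise cubic $g$ and a function $h:\R\to(0,\frac12]$ such that $h^{-1/2}$ is $1$-Lipschitz, $|g''/h-1|\le\theta$, and $|g-f|\lesssim\log(2/m)$. Here $g''$ is the right derivative of $g'$. Both can be evaluated exactly in time $\mathrm{poly}(1/\theta,\log(1/m))$.
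\end{lemma}

\begin{lemma}[Channels]\label{l:chan}
The matrices $B$ and $\tilde B_j$ can be built in time $\tO(nd)$. With high probability:
\begin{itemize}
\item[(a)] $\norm{B_jz^j}^2+\mu'\norm{z^j}^2\le\theta^24^{-j}\norm{z^j}^2$ for all $j$ and $z^j$;
\item[(b)] every $x$ equals $Pz$ for some $z$ with $\norm z^2\lesssim\ell\theta^{-2}\norm x^2$;
\item[(c)] in Euclidean norms, $\sum_i\sigma_i(B)^p$ and $\sum_i\sigma_i(\tilde B_j)^p$ are $\tO(1)$.
\end{itemize}
\end{lemma}

From now on we condition on this event.

\begin{lemma}[Sampler]\label{l:tree}
There is a data structure for weights $w\in[0,1]^n$ with setup time $\tO(nd)$ and time $\tO(d)$ per change of a weight. Given $k\le J$, let $d_k$ be the width of $B_{\le k}$, and let $b_i^\top$ be its row $i$ times $\sqrt{w_i}$.
\begin{itemize}
\item[(a)] Given $Z$ with $\tO(1)$ columns, put $q_i=\norm{Z^\top b_i}^2$. The structure lists $\{i:q_i\ge1\}$, and draws each $i$ independently with probability $\min(1,q_i)$. The expected time is $\tO(d_k(1+\sum_i\min(1,q_i)))$.
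\item[(b)] Put $\tau_i=b_i^\top(\sum_lb_lb_l^\top+4^{-k}I)^{-1}b_i$. The structure returns $Z$ with $\tO(1)$ columns and $\tau_i\le\norm{Z^\top b_i}^2\lesssim\tau_i$ for all $i$. The expected time is $\tO(2^kd^{2-1/p})$.
\end{itemize}
With high probability, a run with $2^{O(\ell)}$ adaptive calls coincides with one in which all answers are exactly as stated.
\end{lemma}

The central quantity of the analysis is the Bregman variation
\[
\cE=\sum_{0\le s<t<K}\frac{S(y_s,y_t)}{(t-s)^2},\qquad S(y,y')=\ip{\nabla\Phi(y)-\nabla\Phi(y'),y-y'} .
\]

\begin{lemma}[Weights]\label{l:reset}
(a) Suppose row $i$ is not reset during $(s,t]$. Then the values $u_{r,i}$, $s\le r\le t$, lie in an interval of length $2\theta/\sqrt{w_i}$ on which $g_i''=(1+O(\theta))w_i$.

(b) For a test in step 2 of Algorithm 1, put $q_i=(2J/\theta)^2w_i(u_{t,i}-u_{t-2^k,i})^2$. The sum of $\sum_i\min(1,q_i)$ over all tests is $\lessapprox\theta^{-2}\cE$. This also bounds the number of resets.
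\end{lemma}

\begin{lemma}[Noise]\label{l:node}
There are numbers $\Delta_\nu$, determined before node $\nu$ is sampled, with $\sum_\nu\Delta_\nu\lessapprox\cE$ and $\norm\beta^2\lesssim\Delta_\nu$. With high probability the output of Algorithm 2 equals $B^\top(D_\nu+\eta_\nu)+e_\nu$, where $\eta_\nu$, $e_\nu$ and a number $\alpha_\nu\ge\norm{\eta_\nu}$ satisfy the following.
\begin{itemize}
\item[(a)] Given the past, $\E e_\nu=0$ and $\E\big[\alpha_\nu^2+T^2\sum_j(e_\nu^j)^\top M_j^{-1}e_\nu^j\big]\lesssim\theta^2\Delta_\nu$.
\item[(b)] $|\ip{\eta_\nu,B(z-y_r)}|\lesssim\alpha_\nu^2/\theta+\theta S(z,y_r)$ for all $z$ and all $r\in(t-T,t]$.
\end{itemize}
At terminal nodes $\eta_\nu$, $e_\nu$ and $\alpha_\nu$ vanish.
\end{lemma}

The \emph{ideal run} uses the exact answers of Lemma \ref{l:tree} and the outputs described in Lemma \ref{l:node}. It also replaces any failed linear solve by a correct one. It coincides with the actual run with high probability.

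\subsection{Reuse of Hessian Samples}

\begin{theorem}\label{thm:var}
Under Assumptions \ref{a1} and \ref{a2}, the ideal run satisfies
\[
\E\cE\lessapprox V,\qquad \frac1K\sum_{t<K}\E\Phi(X_t)-\Phi^*\le\frac V{100}.
\]
In particular, the expected number of resets in a phase is $\tO(n)$.
\end{theorem}

\subsection{Linear Convergence}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold. Given any $x_0$ and $\epsilon\in(0,1/2)$, a randomized algorithm returns $x$ with $\E F(x)-F^*\le\epsilon(F(x_0)-F^*)$ using
\[
\tO\big((nd+d^2\Lambda)\log(1/\epsilon)\big)
\]
real arithmetic operations and oracle calls. The hidden factor is polynomial in $\log(2n\Lambda)$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $0<a<4$ and let $n\ge d$. Let $F(x)=\frac1n\sum_if_i(a_i^\top x)+\frac\mu2\norm x^2$, with losses as in Assumption \ref{a1}. Suppose that the $i$-th largest eigenvalue of $\frac1nA^\top A$ is at most $i^{-a}$, and that $d^{-a}\le\mu\le1$. Then the running time is $\tO(nd\log(1/\epsilon))$.
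\end{corollary}

For example, take $n=d$, eigenvalues $i^{-3}$ and $\mu=d^{-3}$. The bound of \cite{SZ,Kat} is $d^3$, and even $d^2\bar\kappa_1$ is of order $d^{2.5}$. Our bound is $\tO(d^2)$.

\section{Further Considerations}

\subsection{The exponent $1/2$}

Suppose Theorem \ref{thm:main} held for some $p<1/2$. Take a dense $m\times m$ least squares problem with singular values in $[1,\sigma]$. Pad it with an identity block to dimension $d=\lceil m\sigma^p\rceil$. Then $\bar\kappa_p^p\le2$, so it would be solved in time $\tO(m^2\sigma^{2p})$. This is polynomially below the conjugate gradient bound $\tO(m^2\sigma)$, with no assumption on the shape of the spectrum. The argument is a reduction, not an unconditional lower bound.

\subsection{Limitations}

For least squares, \cite{DS} also replaces $nd$ by the number of nonzero entries, and removes the top singular values by fast matrix multiplication. We obtain neither refinement. We bound the memory only by the time of one phase. The power of the logarithm is large, so we make no claim about practical speed and report no experiments.

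\section{Conclusion}

For strongly convex linear models with smooth convex losses, Hessian samples can be reused although the Hessian changes, and no warm start is needed. Together with channels that move at different rates, this extends the dense least squares bound $\tO(nd+d^2\bar\kappa_p)$, $p>1/2$, to all such losses.

\section*{Appendix}

For a pseudometric $\varrho$ on an interval of at most $K+1$ integers, define
\[
\Var(\varrho)=\max_{t_0<t_1<\cdots}\sum_i\varrho(t_i,t_{i+1})^2 .
\]
For a sequence $(\psi_t)_{0\le t<K}$ in a Hilbert space, $\Var(\psi)$ refers to $\varrho(s,t)=\norm{\psi_s-\psi_t}$. We put
\[
\norm\psi_{\rm v}^2=\Var(\psi)+\max_t\norm{\psi_t}^2,\qquad
\norm\psi_*^2=\sum_I\norm{\psi(I)}^2,\qquad \psi(I)=\sum_{t\in I}\psi_t .
\]
Here $I$ runs over the dyadic subintervals of $[0,K)$. Inner products of sequences, and $\norm\cdot_2$, are summed over time. The second inequality below is a discrete form of the Garsia--Rodemich--Rumsey argument.

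\begin{lemma}\label{l:var}
Let $L(\varrho)=\sum_{i\ge0}2^{-i}\sum_t\varrho(t,t+2^i)^2$ and $H(\varrho)=\sum_{s<t}\varrho(s,t)^2/(t-s)^2$. Then $L\lessapprox\Var\lessapprox H\lessapprox L$. Moreover, $|\ip{\psi',\psi}|\lessapprox\norm{\psi'}_*\norm\psi_{\rm v}$.
\end{lemma}

\begin{proof}
The pairs at lag $m$ form at most $m$ increasing chains, so $L\lessapprox\Var$. Expanding $m$ in binary gives $\sum_t\varrho(t,t+m)^2\lessapprox mL$, so $H\lessapprox L$.

Given $s<t$, take intervals $\{s\}=I_0\subset\dots\subset I_a=[s,t]$, each at most twice as large as the previous one, with $a\le J+1$. Choose independent uniform points $s_i\in I_i$. Then $\E\varrho(s_i,s_{i+1})^2\le4H_{[s,t]}$, where $H_{[s,t]}$ is the part of $H$ with both points in $[s,t]$. Do the same from $t$, with the same last point. The triangle inequality gives $\varrho(s,t)^2\lessapprox H_{[s,t]}$. The intervals of a chain share no pair, so $\Var\lessapprox H$.

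Let $\bar\psi_I$ be the mean on $I$, and $I^+$ the dyadic parent of $I$. Then
\[
\ip{\psi',\psi}=\ip{\psi'([0,K)),\bar\psi_{[0,K)}}+\sum_{I\ne[0,K)}\ip{\psi'(I),\bar\psi_I-\bar\psi_{I^+}} .
\]
The norm of $\bar\psi_I-\bar\psi_{I^+}$ is at most the diameter of $\psi$ on $I^+$. Squared diameters on disjoint intervals sum to at most $\Var(\psi)$. Apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:smooth}]
Put
\[
\hat g(s)=\log\int e^{ys-f^*(y)}dy=f(s)+\log\int e^{-U(y)}dy,\qquad U(y)=f^*(y)-ys+f(s),
\]
where $f^*$ is the convex conjugate. With $y_0=f'(s)$ we have $(y-y_0)^2\le U(y)\le(y-y_0)^2/(2m)$. Hence $|\hat g-f|\lesssim\log(2/m)$. The first three derivatives of $\hat g$ are the mean, variance and third central moment of the density proportional to $e^{-U}$. By Fact \ref{f:lc}, $h=\hat g''$ is at most $1/2$, and $h^{-1/2}$ is $1$-Lipschitz.

We next approximate $\hat g,\hat g',h$ deterministically. Let $W\gtrsim\sqrt m$ be the length of $\{U\le1\}$. By convexity, $U(y)\ge|y-y_0|/W$ outside this set. Thus $\int e^{-U}\asymp W$ and $h\asymp W^2$. For $a=0,1,2$, the set $\{U>1/\varepsilon\}$ contributes $O(\varepsilon W^{a+1})$ to $\int|y-y_0|^ae^{-U}$.

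The oracle evaluates $U(f'(t))=f(s)-f(t)-f'(t)(s-t)$. On either side of $s$, this increases with $|t-s|$, is at least $m(t-s)^2/2$, and has slope at most $|t-s|/2$. So bisection finds points on both sides where $U$ is within $\varepsilon/4$ of each multiple of $\varepsilon$ up to $2/\varepsilon$. Between consecutive points, $e^{-U}$ is constant up to a factor $1+O(\varepsilon)$. Integrating this step function gives $\hat g$, $\hat g'$ and $h$ with errors $O(\varepsilon)$, $O(\varepsilon\sqrt h)$ and $O(\varepsilon h)$.

Take $\vartheta=c\theta$ with $c$ a small constant, and $\varepsilon=\vartheta^3$. Cut $\R$ into intervals of length $C/\sqrt m$. Halve an interval $I$ as long as $|I|$ times the computed $\sqrt h$ at its left end exceeds $\vartheta$. By the Lipschitz property, on each final interval $|I|\sqrt h\asymp\vartheta$, and $h$ varies by a factor $1+O(\vartheta)$. The final interval containing a given point is found in $O(\log(1/(m\vartheta)))$ halvings.

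On $I$, let $g$ be the cubic Hermite interpolant of the computed $\hat g$ and $\hat g'$ at the two ends. Compare it with the quadratic Taylor polynomial of $\hat g$ at the left end. The data differ by $O(\vartheta^3)$ in value and by $O(\vartheta^3/|I|)$ in slope. So the two polynomials differ by $O(\vartheta^3)$, and their second derivatives by $O(\vartheta^3/|I|^2)=O(\vartheta h)$.
\end{proof}

Put $r=\sqrt{h(s)}\,|s'-s|$. The Lipschitz property gives $h(s')\ge h(s)/(1+r)^2$, and also $h(s')\le h(s)/(1-r)^2$ if $r<1$. Integrating,
\begin{equation}\label{eq:sc}
(g'(s')-g'(s))(s'-s)\gtrsim\min(r,r^2),\qquad \min\Big(1,\Big|\int_s^{s'}\!\sqrt h\Big|\Big)\asymp\min(1,r).
\end{equation}
We use the pseudometric
\[
\varrho(s,t)^2=\norm{\gamma_s-\gamma_t}^2+\sum_i\min\Big(1,\Big|\int_{u_{s,i}}^{u_{t,i}}\!\sqrt{h_i}\Big|\Big)^2 .
\]
By \eqref{eq:sc} and $g_i''\le1$, we have $\varrho(s,t)^2\lesssim S(y_s,y_t)$. Lemma \ref{l:var} gives
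\begin{equation}\label{eq:rho}
\Var(\varrho)\lessapprox\cE .
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:chan}]
Put $C_j=A\Omega_j$. Apply Fact \ref{f:srht} to $Y=(AA^\top+4^{-j}I)^{-1/2}A$, for which $\norm Y_F^2\le\sum_i(2^j\sigma_i)^p\le2^{jp}$. It shows that $C_jC_j^\top+4^{-j}I$ and $AA^\top+4^{-j}I$ agree within a factor $2$. Applied to an orthonormal basis of the range of $B_j$, it shows the same for $\tilde B_j^\top\tilde B_j$ and $B_j^\top B_j$. Since $\mu'\le\theta^24^{-j_*}/2$, part (a) follows.

As $AA^\top\preceq2(C_jC_j^\top+4^{-j}I)$, we can write $Ax=C_jc_j+2^{-j}r_j$ with $\norm{c_j}^2+\norm{r_j}^2\le2\norm x^2$ in Euclidean norms. Take $c_{j_*}=x$ and $z^j=(c_j,c_{j-1})$. Then $Pz=x$ by telescoping, and $\norm{B_jz^j}\lesssim2^{-j}\norm x$. This gives (b).

Finally, $\sigma_i(C_j)^2\le2(\sigma_i^2+4^{-j})$, and $C_j$ has rank $\tO(2^{jp})$. So $\sum_i\sigma_i(C_j)^p=\tO(1)$. Part (c) follows because $\operatorname{tr}(\cdot)^{p/2}$ is subadditive on positive semidefinite matrices.
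\end{proof}

Note that $d_k=\tO(2^{p\min(k,j_*)})$. Since $p\ge1/2$ and $2^{j_*}\asymp d^{1/p}$,
\begin{equation}\label{eq:width}
4^{p\min(k,j_*)}\,2^{(k-j_*)_+}\lesssim2^kd^{2-1/p}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:tree}]
(a) Arrange the rows in a binary tree of depth $D=O(\ell)$. A vertex $N$ stores $\sum_{i\in N}\sqrt{w_i}\,\omega_iB_{i,:}$, where the $\omega_i\sim N(0,I_m/m)$ are independent and $m=C\ell^3$. Multiplying its first $d_k$ columns by $Z$ and taking the squared Frobenius norm estimates $q_N=\sum_{i\in N}q_i$, in time $\tO(d_k)$. Call a query \emph{good} if all these estimates are within a factor $e^{1/(4D)}$. A fixed query is good with high probability.

Starting at the root, open each internal vertex whose estimate is at least $1/2$. Such a vertex has $\sum_{i\in N}\min(1,q_i)\ge1/3$. So $O(1+D\sum_i\min(1,q_i))$ vertices are visited. At visited leaves, compute $q_i$ exactly and toss the coin.

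An unopened visited internal vertex has $q_N<2/3$, so it contains no row with $q_i\ge1$. From it make a Poisson$(3)$ number of descents, choosing children in proportion to their estimates. A descent reaches $i$ with a computable probability $\pi\ge e^{-1/2}q_i/q_N\ge0.9q_i$. Accept it with probability $-\log(1-q_i)/(3\pi)$, which is less than $1$. The accepted counts are independent Poisson variables, and that of $i$ is nonzero with probability exactly $q_i$.

Thus, for each fixed $\omega$, the actual run can be coupled to the run with exact answers until the first query that is not good. In the latter run the queries are independent of $\omega$. A union bound therefore handles adaptivity.

(b) Put $H_\lambda=\sum_ib_ib_i^\top+\lambda I$. We decrease $\lambda$ to $4^{-k}$ through powers of $4$. We start at $\lambda=\tO(1)$ with $\lambda\ge\sigma_1(B)^2$, where a scaled Gaussian matrix is a score matrix.

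Given a score matrix $Z$ for $4\lambda$, use (a) to sample rows with probabilities $\pi_i=\min(1,C\ell\norm{Z^\top b_i}^2)$. The rows $b_i^\top/\sqrt{\pi_i}$ form a matrix $Y$. With high probability it has $\tO(d_k)$ rows, and by the matrix Bernstein inequality $\tilde H=Y^\top Y+\lambda I$ is within a factor $2$ of $H_\lambda$. Let $\Gamma,\Gamma'$ be standard Gaussian matrices with $C\ell$ columns. The entries of $b_i^\top\tilde H^{-1}(Y^\top\Gamma+\sqrt\lambda\Gamma')$ are independent Gaussians of variance $b_i^\top\tilde H^{-1}b_i$. So a fixed multiple of $\tilde H^{-1}(Y^\top\Gamma+\sqrt\lambda\Gamma')$ is a score matrix for $\lambda$, with high probability. By Cauchy--Schwarz in the energy norm, solves of relative accuracy $2^{-O(\ell)}$ suffice.

Lemma \ref{l:chan}(c) gives $\sum_i\sigma_i(Y)^p\le\tO(1)+O(d_k\lambda^{p/2})$. Hence Fact \ref{f:ds} applies with $m=\tO(2^{p\min(k,j_*)})$ and $L=2^{(k-j_*)_+}$. The time follows from \eqref{eq:width}. In the exact run, a failed score matrix is replaced by a valid one.
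\end{proof}

\begin{proof}[Proof of Lemma \ref{l:reset}]
(a) The time from the last reset, or from $0$, to $r$ is a union of at most $2J$ aligned dyadic intervals. On each of them the row passed the test with its present weight. So it moved by at most $\theta/\sqrt{w_i}$ in total. Now use Lemma \ref{l:smooth}.

(b) By (a), the weights used in the tests at time $t$ satisfy $w_i\asymp h_i(u_{t-1,i})$. By \eqref{eq:sc},
\[
\sum_i\min(1,q_i)\lesssim(J/\theta)^2\big(\varrho(t-2^k,t-1)^2+\varrho(t-1,t)^2\big).
\]
For fixed $k$ these intervals form one chain. Apply \eqref{eq:rho}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:node}]
Put $\Delta_\nu=\varrho(t-T',t)^2+R^{-1}\varrho(t-RT,t)^2$, reading negative times as $0$. On each level, the first intervals form two chains and the second form $R$ chains. So $\sum_\nu\Delta_\nu\lessapprox\cE$ by \eqref{eq:rho}.

Let $\tilde D$ equal $D_\nu$ on $U$, and $\sqrt{w_i}\beta_i$ off $U$. By Lemma \ref{l:reset}(a), off $U$ we have $\tilde D_i-D_{\nu,i}=\sqrt{w_i}\delta_i'$ with
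\[
|\delta_i'|\lesssim\theta\sqrt{w_i}\,|u_{t,i}-u_{t-T',i}|+R^{-1}\sqrt{w_i}\,|u_{t,i}-u_{t-RT,i}| .
\]
Put $\delta'=0$ on $U$. Using \eqref{eq:sc} and $R^{-1}\le\theta^2$, we get
\[
\norm{\delta'}_\infty\le\theta,\qquad\norm{\delta'}^2\lesssim\theta^2\Delta_\nu,\qquad\norm\beta^2+\norm{\tilde D}^2\lesssim\Delta_\nu .
\]

Condition on $\hat\jmath$ and $Z$. Let $H=\sum_ib_ib_i^\top+4^{-\hat k}I$, and let $\varepsilon=\sum_i(1_{i\text{ kept}}/\pi_i-1)\beta_ib_i$ be the sampling error. Put $q=H^{-1}\varepsilon$ and $\delta_i''=b_i^\top q$. Both have mean zero, and $\varepsilon=\sum_i\delta_i''b_i+4^{-\hat k}q$. Moreover,
\begin{equation}\label{eq:var}
\E\big[\norm{\delta''}^2+4^{-\hat k}q^\top q\big]=\E\,\varepsilon^\top H^{-1}\varepsilon\le\sum_{\pi_i<1}\frac{\beta_i^2\tau_i}{\pi_i}\le\frac{\norm\beta^2}\rho\lesssim\theta^2\Delta_\nu .
\end{equation}
Each $\delta_l''$ is a sum of independent centered terms. They are bounded by $|\beta_i|\sqrt{\tau_i}/\pi_i\le1/\rho$, and their variances sum to at most $\sum_i(b_l^\top H^{-1}b_i)^2/\rho\le1/\rho$. By Bernstein's inequality, $\norm{\delta''}_\infty\le\theta$ with high probability.

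On this event put $\delta=\delta'+\delta''$, and otherwise put $\delta=0$. Let $\eta_\nu=\sqrt w\,\delta$ entrywise, and $\alpha_\nu=\norm\delta$. In both cases put
\[
e_\nu^j=(\chi_j-1)B_j^\top(\tilde D+\sqrt w\,\delta'')+\chi_j4^{-\hat k}q^j .
\]
On the event, the output is exactly $B^\top(D_\nu+\eta_\nu)+e_\nu$.

We have $\E\chi_j=1$, and $\tilde D$ does not depend on $\hat\jmath$. Hence $\E e_\nu=0$. The first term of $e_\nu^j$ vanishes for $j\le k$. By Lemma \ref{l:chan}(a), its total second moment in the norms $M_j^{-1}$ is
\[
\lesssim\sum_{j>k}2^{j-k}\theta^24^{-j}\Delta_\nu\lesssim\theta^2\Delta_\nu/T^2 .
\]
For the second term use $M_j\succeq I$, $\chi_j2^{-\hat k}\le1/T$ and \eqref{eq:var}. This proves (a).

For (b), put $r_i=\sqrt{w_i}\,|(B(z-y_r))_i|$. Since $|\delta_i|\le2\theta$, we have $|\delta_i|r_i\lesssim\delta_i^2/\theta+\theta\min(r_i,r_i^2)$. Off $U$ we have $w_i\asymp h_i(u_{r,i})$. Sum over $i$ and use \eqref{eq:sc}.
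\end{proof}

We record how $\Phi$ relates to $F$. The minimizer of $F$ satisfies $\norm{x^*}^2\le2V/\mu$. Evaluate $\Phi$ at the splitting of $x^*$ from Lemma \ref{l:chan}(b). Each of the two added quadratic terms is at most $V/100$ there, and both vanish at $0$. The total smoothing error is $O(n\ell)\le V/100$ at every point. Hence
\begin{equation}\label{eq:transfer}
\Phi(0)-\Phi^*\le2V,\qquad F(Pz)-F^*\le\Phi(z)-\Phi^*+V/25 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Write $\Phi=\mathsf g\circ\cB$, where $\cB z=(Bz,\sqrt{\mu'}z)$ and $\mathsf g$ is convex and $1$-smooth. Let $z^*$ minimize $\Phi$, and put $\bar\gamma_t=\nabla\mathsf g(\cB y_t)$. Cocoercivity gives $\norm{\bar\gamma_s-\bar\gamma_t}^2\le S(y_s,y_t)$, and likewise with $z^*$ in place of $y_s$. In particular, $\Var(\bar\gamma)\lessapprox\cE$.

Put $v_t=X_t-X_{t-1}$ with $X_{-1}=0$. Its channel $j$ equals $v_b^j$ throughout period $b$. Define
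\[
r_b^j=v_b^j-\bar v_b^j,\qquad \xi_t=\cB(y_t-X_t),\qquad \bar\eta_t=\sum_\nu\phi_\nu(t)(\eta_\nu,0),\qquad G_t=\cB^*(\bar\gamma_t+\bar\eta_t).
\]
Let $E_t^j$ be $M_j^{-1}\sum_\nu\phi_\nu(t)e_\nu^j$ plus the error of the linear solve, spread evenly over the period. By \eqref{eq:hat}, the update rule reads
\begin{equation}\label{eq:dyn}
r_b^j=-(G^j+E^j)(\text{period }b).
\end{equation}
Finally, put
\[
Q=\sum_{j,b}\ip{r_b^j,v_b^j},\qquad \cR=\frac1K\sum_tS(y_t,z^*),\qquad \Theta=Q+\cE+\cR,
\]
\[
\cN=\norm E_*^2+\sum_\nu\alpha_\nu^2,\qquad \cW=\theta\Theta+\cN/\theta .
\]
Note that $\sqrt{\cN\Theta}\le\cW$. By Lemma \ref{l:node}(a) and induction on $t$, all these quantities have finite expectation.

\emph{Step 1: basic bounds.} Extend $v_b^j$ by zero to all $b\in\mathbb Z$. Expanding squares gives
\[
Q=\sum_j\sum_{i\ge0}2^{-i-2}\sum_{b\in\mathbb Z}\norm{v_b^j-v_{b-2^i}^j}^2 .
\]
So $\sum_{j,b}\norm{r_b^j}^2\le2Q$ by Jensen's inequality. Lemma \ref{l:var}, applied to each channel with the index $b=-1$ included, gives $\norm v_{\rm v}^2\lessapprox Q$.

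On a period, channel $j$ contributes to $\xi$ a linear ramp. Its height is at most $\theta\norm{r_b^j}$ by Lemma \ref{l:chan}(a). Hence
\begin{equation}\label{eq:xi}
\norm\xi_{\rm v}^2\lessapprox\theta^2Q .
\end{equation}

The $e_\nu$ are martingale differences, $\norm\cdot_*$ is a Hilbert norm, and $\sum_I\phi_\nu(I)^2\le(J+1)T^2$. The solver errors are at most $2\theta\norm{r_b^j}/K$, so their squared $*$-norm is $\lessapprox\theta^2Q$. With Lemma \ref{l:node}(a) we obtain
\begin{equation}\label{eq:N}
\E\cN\lessapprox\theta^2\E\Theta,\qquad \E\cW\lessapprox\theta\E\Theta .
\end{equation}

Next we claim
\begin{equation}\label{eq:G}
\norm G_*^2\lessapprox Q+\cN+\theta^2\cE .
\end{equation}
Fix a channel $j$. For any lag $m$,
\[
\frac1m\sum_{b_1\le b<b_2}(v_b^j-v_{b-m}^j)=\frac1m\sum_{s=1}^m(v^j_{b_2-s}-v^j_{b_1-s}).
\]
Over disjoint intervals $[b_1,b_2)$, the squared norms of these vectors sum to $O(\norm v_{\rm v}^2)$. In $r^j$, lag $m=2^i$ has coefficient $1/(2m)$, and all lags $m\ge K/2^j$ merge into one such term. By \eqref{eq:dyn}, intervals with $|I|\ge2^j$ therefore contribute $\lessapprox Q+\norm E_*^2$ to $\norm{G^j}_*^2$.

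A shorter dyadic interval $I$ lies in one period $I'$. Lemma \ref{l:chan}(a) gives
\[
\norm{G^j(I)}\le\frac{|I|}{2^j}\Big(\norm{G^j(I')}+\theta\operatorname{diam}_{I'}(\bar\gamma+\bar\eta)\Big).
\]
The part of $\bar\eta$ from one level interpolates its $\eta_\nu$ linearly, so $\Var(\bar\eta)\lessapprox\sum_\nu\alpha_\nu^2$. Summing squares proves \eqref{eq:G}.

\emph{Step 2: the effect of $\bar\eta$.} Let $(\cL\psi)_s=\sum_{r\ne s}(\psi_s-\psi_r)/(s-r)^2$, with $r,s\in[0,K)$. We show
\begin{equation}\label{eq:eta}
|\ip{\bar\eta,\cB\psi}|\lessapprox\cW\qquad\text{for }\psi=v,\quad\psi=\cL X,\quad\psi=(X-z^*)/K .
\end{equation}
Fix a nonterminal node $\nu=(k,t)$. Then $\phi_\nu(0)=\phi_\nu(K-1)=0$. In the three cases,
\[
\sum_s\phi_\nu(s)\psi_s=\sum_sc_sX_s+c_*z^*,
\]
with $c_s=\phi_\nu(s)-\phi_\nu(s+1)$, $c_s=(\cL\phi_\nu)_s$ and $c_s=\phi_\nu(s)/K$, respectively. Here $c_*=0$ in the first two cases and $c_*=-T/K$ in the third. The coefficients sum to zero. The function $\phi_\nu$ is $1/T$-Lipschitz, has sum $T$, and is supported in $[t,t+2T]$. Therefore
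\[
|c_s|\lessapprox\frac T{(T+|s-t|)^2}.
\]

For $r\in(t-T,t]$, Lemma \ref{l:node}(b) and $\norm{\eta_\nu}\le\alpha_\nu$ give
\begin{align*}
|\ip{\eta_\nu,B(X_s-X_r)}|&\lesssim\alpha_\nu^2/\theta+\theta\big(S(y_s,y_r)+\norm{\xi_s-\xi_r}^2\big),\\
|\ip{\eta_\nu,B(z^*-X_r)}|&\lesssim\alpha_\nu^2/\theta+\theta\big(S(z^*,y_r)+\norm{\xi_r}^2\big).
\end{align*}
Subtract $X_r$ from every point of the combination, and average over $r$. Since $|s-r|\le T+|s-t|$, the node contributes
\[
\lessapprox\frac{\alpha_\nu^2}\theta+\theta\sum_{r\in(t-T,t]}\bigg(\sum_{s\ne r}\frac{S(y_s,y_r)+\norm{\xi_s-\xi_r}^2}{(s-r)^2}+\frac{S(z^*,y_r)+\norm{\xi_r}^2}K\bigg).
\]
The windows $(t-T,t]$ of one level are disjoint. Summing, with Lemma \ref{l:var} and \eqref{eq:xi}, proves \eqref{eq:eta}.

\emph{Step 3: energy.} Put $\xi_{-1}=0$. Convexity gives
\[
\Phi(y_t)-\Phi(y_{t-1})\le\ip{\bar\gamma_t,\cB v_t+\xi_t-\xi_{t-1}} .
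\]
Smoothness gives $\Phi(X_{K-1})\le\Phi(y_{K-1})-\ip{\bar\gamma_{K-1},\xi_{K-1}}+\frac12\norm{\xi_{K-1}}^2$. Summing by parts and using \eqref{eq:transfer},
\[
-2V\le\ip{\bar\gamma,\cB v}-\sum_{t=0}^{K-2}\ip{\bar\gamma_{t+1}-\bar\gamma_t,\xi_t}+\tfrac12\norm{\xi_{K-1}}^2 .
\]
The increments of $\bar\gamma$ have $*$-norm $\lessapprox\sqrt\cE$. By Lemma \ref{l:var} and \eqref{eq:xi}, the last two terms are $\lessapprox\theta\Theta$ in absolute value. By \eqref{eq:dyn},
\[
\ip{\bar\gamma,\cB v}=-Q-\ip{E,v}-\ip{\bar\eta,\cB v},
\]
and $|\ip{E,v}|\lessapprox\sqrt{\cN Q}$. With \eqref{eq:eta} we get
\begin{equation}\label{eq:1}
Q\lessapprox V+\cW .
\end{equation}

\emph{Step 4: variation.} By the definition of $\cL$,
\[
\cE=\ip{\bar\gamma,\cB\cL X}+\sum_{s<t}\frac{\ip{\bar\gamma_t-\bar\gamma_s,\xi_t-\xi_s}}{(t-s)^2}.
\]
The last sum is $\lessapprox\theta\sqrt{\cE Q}$. The part of $\cL X$ at lag $m$ is $m^{-2}$ times a signed sum of $2m$ sequences. Each is a shift of $v$ restricted to an interval, and so has norm $O(\norm v_{\rm v})$. Hence $\norm{\cL X}_{\rm v}\lessapprox\sqrt Q$. By Lemma \ref{l:var}, \eqref{eq:G} and \eqref{eq:eta},
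\begin{equation}\label{eq:2}
\cE\lessapprox\norm G_*\sqrt Q+\cW\lessapprox Q+\cW .
\end{equation}

\emph{Step 5: error.} Cocoercivity, smoothness and $\nabla\Phi(z^*)=0$ give
\begin{align}
\ip{\bar\gamma_t,\cB(X_t-z^*)}&\ge\tfrac12S(y_t,z^*)-\tfrac12\norm{\xi_t}^2,\label{eq:low}\\
\Phi(X_t)-\Phi^*&\le\tfrac32S(y_t,z^*)+\norm{\xi_t}^2 .\label{eq:gap}
\end{align}
Put $\psi=X-z^*$. By \eqref{eq:gap} and strong convexity, $\norm\psi_2^2\lessapprox K\Theta/\mu'$. Also $\norm v_2^2\lessapprox KQ$. At lag $m$, the difference sequence of $\psi$ has $2$-norm at most $\min(2\norm\psi_2,m\norm v_2)$. Its square is thus at most $2m\norm\psi_2\norm v_2$. Lemma \ref{l:var} and $K\sqrt{\mu'}\ge\theta^{-2}$ give
\[
\norm\psi_{\rm v}^2\lessapprox\norm\psi_2\norm v_2+\norm\psi_2^2/K\lessapprox\theta^2K^2\Theta .
\]
Average \eqref{eq:low} over $t$, and use \eqref{eq:xi}, \eqref{eq:G} and \eqref{eq:eta}:
\begin{equation}\label{eq:3}
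\cR\lessapprox\norm G_*\norm\psi_{\rm v}/K+\cW\lessapprox\theta\sqrt{(\Theta+\cN)\Theta}+\cW\lessapprox\cW .
\end{equation}

\emph{Step 6: conclusion.} Inequalities \eqref{eq:1}, \eqref{eq:2}, \eqref{eq:3} and \eqref{eq:N} give $\E\Theta\le\ell^C(V+\theta\E\Theta)$, with $C$ independent of $c_0$. For large $c_0$ this yields $\E\Theta\lessapprox V$, and then $\E\cR\lessapprox\theta V$. By \eqref{eq:gap} and \eqref{eq:xi}, the expected average error is $\lessapprox\theta V$. This is at most $V/100$ for large $c_0$. The bound on resets follows from Lemma \ref{l:reset}(b) and $V=\tO(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We bound the expected cost of a phase along the ideal run. The setup and the $J$ terminal nodes cost $\tO(nd)$. We store all $x_b^j$, $\bar v_b^j$ and $v_b^j$, so any single $u_{s,i}$ can be computed in time $\tO(d)$.

\emph{Tests.} A test is a query of type (a) on all channels. We make its root estimate cheap. The point $y_t$ is a linear combination of $O(J)$ stored channel vectors. The same holds for each of the $O(J)$ earlier points still needed in tests. We cache the products of the root sketch with these vectors. A new vector of channel $j$ costs $\tO(d_j)$. After resets we recompute the cache in time $\tO(d)$. The root estimate then costs $\tO(1)$, and if it is below $1/2$ the test ends. Otherwise $\sum_i\min(1,q_i)\ge1/3$, and the test costs $\tO(d\sum_i\min(1,q_i))$. By Lemma \ref{l:reset}(b), such tests and all resets cost $\tO(d\cE)$ in total.

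\emph{Nodes.} We have $\sum_i\pi_i=\tO(d_{\hat k}+\Delta_\nu)$. By Lemma \ref{l:tree} and \eqref{eq:width}, a nonterminal node costs
\[
\tO\big(2^{\hat k}d^{2-1/p}+d|U|+d\Delta_\nu\big).
\]
Each reset lies in at most $R$ windows per level, so the last two terms sum to $\tO(d\cE)$. Next, $\E2^{\hat\jmath}\le(J+1)2^k$. Each multiple of $2^j$ in $[0,K)$ also lies in at most $R$ windows per level, and a window that reaches negative times contains $0$. Hence $\sum_\nu2^{j_\nu}=\tO(K)$, and so $\sum_\nu\E2^{\hat k}=\tO(K)$.

\emph{Channel updates.} A node of level $k<j$ meets at most two periods of channel $j$. If $\hat D_\nu^j\ne0$, we add it to their sums when the node is created. Each period meets $O(J)$ nodes of the other levels. Sums of $\phi_\nu$ and of $y^j$ over a period have closed forms. By Fact \ref{f:ds}, Lemma \ref{l:chan}(c) and \eqref{eq:width}, the solve with $M_j$ costs $\tO(2^jd^{2-1/p})$. There are $K/2^j$ periods.

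By Theorem \ref{thm:var} and $K=\tO(d^{1/p}\Lambda)$, the expected total is
\[
\tO(nd+d\,\E\cE+Kd^{2-1/p})=\tO(nd+d^2\Lambda).
\]
Abort a phase, and return its input, after $100$ times this bound. By Markov's inequality, Theorem \ref{thm:var} and \eqref{eq:transfer}, the actual phase reaches error $\varepsilon_0/2$ with probability at least $1/2$. Repeating it $O(\ell)$ times and keeping the point with the least value of $F$, the input included, succeeds with high probability.

At any point $x$, the number $\norm{\nabla F(x)}^2/(2\mu)$ bounds $F(x)-F^*$ from above. It exceeds the error by a factor of at most $\sigma_1^2/\mu\le2^{O(\ell)}$. Start from this value of $\varepsilon_0$ and halve it $O(\ell)$ times. This halves the true error with high probability and never increases it. So the expected error falls by a factor $3/4$, and $O(\log(1/\epsilon))$ such rounds suffice.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
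Write $F$ in the form \eqref{eq:F} with $n+d\le2n$ rows. Then $\sigma_i^2\le i^{-a}+\mu$, so $\sigma_i^2/\mu\le2(d/i)^a$. Choose $p$ with $1/2<p<\min(1,2/a)$. Since $ap/2<1$, we have $\bar\kappa_p=O(1)$. Apply Theorem \ref{thm:main}.
\end{proof}

\end{document}
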